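# A Short Proof of the Singh–Ahuja Bandwidth Rule for Parzen Windows on an Image Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

Singh and Ahuja gave closed-form bandwidths for the Parzen window estimate of the conditional PDF of an image with $n$ pixels. These minimize an upper bound on the asymptotic integrated mean square error (AIMSE), and the minimum is of order $n^{-4/7}$. We give a short, self-contained proof with the same constants. One rounding identity yields the normalization, the bias and the variance. The bandwidths then follow from the fact that 21 positive numbers with product 1 have sum at least 21. We assume independent pixels, a bounded PDF whose pure second derivatives have finite nonzero norms, and a regularity condition that all bounded, radially decreasing kernels satisfy. For a piecewise smooth image with identically distributed noise that is smooth or generalized Gaussian, the same inequality shows that no diagonal bandwidth gives the AIMSE a better rate.

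## 1. Introduction

Mean-shift segmentation assigns each pixel to a mode of an estimated probability density function (PDF), so its output depends on the bandwidths of the estimate. Singh and Ahuja [12] choose these bandwidths from a regression model of the image. Their main result is the chain of Equations (4)–(9) in [12]: expansions of the bias and variance, an upper bound on the AIMSE, and the bandwidths minimizing that bound. They conclude that this choice is consistent and attains the optimal rate. We are concerned here with the proof of this result.

Earlier analyses of kernel estimators fall into three groups. (A) For identically distributed data, the asymptotic method of Parzen [8] is standard; see [2] for the multivariate theory and [7] for a recent version with weak derivatives. (B) Finite-sample bounds, and bandwidths minimizing them, can be derived from characteristic functions [6]. (C) In the regression setting, bandwidths for conditional PDFs are studied in [1], minimax estimation with a fixed design in [4], and optimal diagonal bandwidths for local linear regression in [13].

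The formulas in [12] are stated with little derivation, and we know of no complete published proof for this estimator. (We have not seen the related works [10, 11].) Our point of comparison is therefore the standard method. It approximates the numerator, the denominator and the second moment by integrals, and expands the resulting ratio. It then solves three stationarity equations and checks that the solution is a global minimum.

Two observations shorten this. (1) A sum over pixels is exactly an integral in which the position is rounded to the grid. The rounding has to be removed only from the kernel. It can stay inside the PDF, which then needs to be smooth only at the point of estimation. (2) In suitable units, the error bound is a sum of 21 terms with product 1. This gives its minimum, the uniqueness of the minimizer, and the lower bound needed for the rate.

The tools are classical. The dominated convergence step is as in [8], integration over design cells is familiar from [5], and centering a ratio estimator is routine in kernel regression. Bounding quadrature errors by integrated oscillation is the method of [9]. Minimizing by the arithmetic–geometric mean (AM–GM) inequality is the basic device of geometric programming [3]. Our contribution is to arrange these into a short and complete proof, which uses no result from the works cited.

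Section 2 sets out the model. Section 3 states and proves the theorem. Section 4 examines the hypotheses, and Section 5 concludes.

## 2. Model

The image domain is a closed rectangle $\Omega$ of area $\Delta=\Delta x\,\Delta y$. It is divided into an $m\times m$ grid of $n=m^2$ congruent cells, each of diameter $\delta=\operatorname{diam}(\Omega)/\sqrt n$. Pixel $j$ has a location $\mathbf t_j$ in the closed cell $j$ and an intensity

$$I_j=r(\mathbf t_j)+\epsilon_j, \tag{1}$$

where $r$ is the regression function and the $\epsilon_j$ are independent. Write $\mathbf z=(I,\mathbf t)=(I,x,y)$, and let $f(\mathbf z)=f(I\mid\mathbf t)$ be the PDF of the intensity at $\mathbf t$. We set $f=0$ outside $S=\mathbb R\times\Omega$, and denote the indicator of $S$ by $\chi$.

Errors are integrated over $S$ against $d\mu=dI\,dx\,dy/\Delta$, and $\|\cdot\|$ is the norm of $L^2(\mu)$. This normalization gives the constants printed in [12]. Using Lebesgue measure instead multiplies the integrated errors by $\Delta$ and leaves the bandwidths unchanged.

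Throughout, we assume the following.

**(M)** The function $f$ is bounded, Borel, and twice differentiable at almost every point. The functions

$$a=\tfrac12\,\partial_I^2f,\qquad b=\tfrac12\,\partial_x^2f,\qquad c=\tfrac12\,\partial_y^2f$$

have finite, nonzero norms.

Thus edges and non-stationary noise are allowed. The condition on the norms is needed for the bandwidths of [12] to be defined. If $g(\epsilon,\mathbf t)$ is the noise PDF, then $f=g(I-r(\mathbf t),\mathbf t)$. Where $g$ and $r$ are twice differentiable, the chain rule gives

$$2a=g_{\epsilon\epsilon},\qquad 2b=g_{\epsilon\epsilon}r_x^2-2g_{\epsilon x}r_x-g_\epsilon r_{xx}+g_{xx}, \tag{2}$$

and likewise for $c$. These are the coefficients used in [12].

The analysis in [12] takes the noise to be identically distributed. We need this only for the optimality of the rate, in the following form.

**(N)** The function $r$ is $C^2$ on an open set of full measure in $\Omega$, and $g$ does not depend on $\mathbf t$. Either $g$ is $C^2$ on $\mathbb R$, or $g$ is even and $C^2$ away from $0$.

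The second alternative includes the generalized Gaussian noise of [12].

## 3. Analysis

Let $K\ge0$ be a Borel kernel on $\mathbb R^3$ with integral 1, mean zero and identity covariance, and put $R(K)=\int K^2$. Let $\omega_\eta(\mathbf u)$ be the supremum minus the infimum of $K$ on the open ball of radius $\eta$ about $\mathbf u$. Since $K$ is sampled on a grid, it needs some regularity, which [12] leaves implicit. We assume the following.

**(K)** There is a constant $C$ such that, for all $\mathbf s\in\mathbb R^2$ and $0<\eta\le1$,

$$K\le C,\qquad \int_{\mathbb R}K(v,\mathbf s)\,dv\le C,\qquad \int_{\mathbb R^3}\omega_\eta\le C\eta .$$

Section 4.1 verifies this for every kernel allowed in the algorithm of [12].

Let $H=\operatorname{diag}(h_I,h_x,h_y)$ have positive entries and determinant $|H|$. With its normalization written out, the estimator of [12] is

$$\hat f(\mathbf z)=\frac{\sum_jY_j}{\sum_j\int K\big(H^{-1}((v,\mathbf t_j)-\mathbf z)\big)\,dv},\qquad Y_j=K\big(H^{-1}((I_j,\mathbf t_j)-\mathbf z)\big). \tag{3}$$

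The denominator is not random, and we shall see that it is positive for large $n$ in the regime considered.

The asymptotic bias and variance are

$$\mathrm{AB}=h_I^2a+h_x^2b+h_y^2c,\qquad \mathrm{AV}=\frac{\Delta R(K)f}{n|H|}.$$

(Equation (4) of [12] has squares on $a,b,c$; its Equation (6) shows that these are misprints.) As in [12], the AIMSE is defined as the integral of $\mathrm{AB}^2+\mathrm{AV}$. Since $\int f\,d\mu=1$,

$$\mathrm{AIMSE}(H)=\big\|h_I^2a+h_x^2b+h_y^2c\big\|^2+\frac{\Delta R(K)}{n|H|}. \tag{4}$$

Finally, put

$$\lambda=\left[\frac{\Delta R(K)\sqrt{\|a\|\|b\|\|c\|}}{12\,n}\right]^{2/7},\qquad H^*=\operatorname{diag}\left(\sqrt{\frac{\lambda}{\|a\|}},\sqrt{\frac{\lambda}{\|b\|}},\sqrt{\frac{\lambda}{\|c\|}}\right). \tag{5}$$

These are the bandwidths in Equation (8) of [12]. For example,

$$h_I^*=\left[\frac{\Delta R(K)\sqrt{\|b\|\|c\|}}{12\|a\|^3}\right]^{1/7}n^{-1/7}.$$

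**Theorem (Singh and Ahuja).** *Assume (M) and (K), and let $\mathbf z$ be an interior point of $S$. Put $h=\max(h_I,h_x,h_y)$ and $\eta=\delta/\min(h_x,h_y)$.*

*(i) Let $n\to\infty$ with $h\to0$ and $\eta\to0$. If $f$ is continuous at $\mathbf z$, then*

$$E\hat f(\mathbf z)\to f(\mathbf z),\qquad \operatorname{Var}\hat f(\mathbf z)=\mathrm{AV}(\mathbf z)+o\big(1/(n|H|)\big).$$

*If $f$ is twice differentiable at $\mathbf z$, then*

$$E\hat f(\mathbf z)-f(\mathbf z)=\mathrm{AB}(\mathbf z)+o(h^2)+O(\eta).$$

*(ii) For every $n$ and $H$,*

$$\mathrm{AIMSE}(H)\le U(H):=\big(h_I^2\|a\|+h_x^2\|b\|+h_y^2\|c\|\big)^2+\frac{\Delta R(K)}{n|H|}.$$

*The unique minimizer of $U$ is $H^*$, and*

$$\mathrm{AIMSE}(H^*)\le U(H^*)=21\left[\frac{\Delta R(K)\sqrt{\|a\|\|b\|\|c\|}}{12\,n}\right]^{4/7}.$$

*(iii) With $H=H^*$, the mean square error at $\mathbf z$ tends to zero if $f$ is continuous at $\mathbf z$. It equals $\mathrm{AB}(\mathbf z)^2+\mathrm{AV}(\mathbf z)+o(n^{-4/7})$ if $f$ is twice differentiable at $\mathbf z$.*

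*(iv) If (N) also holds, there is a $\kappa>0$, independent of $n$, such that $\mathrm{AIMSE}(H)\ge\kappa^{6/7}U(H^*)$ for every $H$. Thus the rate $n^{-4/7}$ is optimal among diagonal bandwidths.*

### 3.1. Rounding to the Grid

Put $N=n|H|/\Delta$. For $p=1,2$ and a bounded Borel function $\varphi$ vanishing outside $S$, define

$$T_p\varphi=\frac1N\sum_j\int K\big(H^{-1}((v,\mathbf t_j)-\mathbf z)\big)^p\,\varphi(v,\mathbf t_j)\,dv .$$

The denominator in (3) is $N\,T_1\chi$, and $\sum_jE[Y_j^p]=N\,T_pf$.

For $\mathbf w=(v,\mathbf s)$, let $[\mathbf w]=(v,\mathbf t_j)$ if $\mathbf s$ is interior to cell $j$. Let $[\mathbf w]=\mathbf w$ if $\mathbf s$ is interior to no cell. For $\mathbf u\in\mathbb R^3$, define $\tilde{\mathbf u}$ by

$$\mathbf z+H\tilde{\mathbf u}=[\mathbf z+H\mathbf u].$$

Then $|\tilde{\mathbf u}-\mathbf u|<\eta$, and we may suppose $\eta\le1$. Each cell has area $\Delta/n$, so the substitution $\mathbf w=\mathbf z+H\mathbf u$ gives the first equality in

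$$T_p\varphi=\int K(\tilde{\mathbf u})^p\,\varphi(\mathbf z+H\tilde{\mathbf u})\,d\mathbf u=\int K(\mathbf u)^p\,\varphi(\mathbf z+H\tilde{\mathbf u})\,d\mathbf u+O(\eta). \tag{6}$$

The second follows from (K), because $|K(\tilde{\mathbf u})^p-K(\mathbf u)^p|\le(2C)^{p-1}\omega_\eta(\mathbf u)$.

For each $\mathbf u$ we have $|H\tilde{\mathbf u}|\le h(|\mathbf u|+1)\to0$. Hence, if $\varphi$ is continuous at $\mathbf z$, dominated convergence gives

$$T_p\varphi\to\varphi(\mathbf z)\int K^p . \tag{7}$$

In particular, $T_1\chi\to1$.

### 3.2. Variance and Bias

Let $f$ be continuous at $\mathbf z$. By (7), $E\hat f(\mathbf z)=T_1f/T_1\chi\to f(\mathbf z)$. By independence,

$$N\,(T_1\chi)^2\operatorname{Var}\hat f(\mathbf z)=T_2f-\frac1N\sum_j(EY_j)^2 .$$

Condition (K) gives $0\le EY_j\le Ch_I\sup f$. The subtracted term is therefore at most $Ch_I(\sup f)\,T_1f$, which tends to zero. By (7), $N\operatorname{Var}\hat f(\mathbf z)\to R(K)f(\mathbf z)$. This is the variance formula.

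Now let $f$ be twice differentiable at $\mathbf z$, and take $\varphi=f-f(\mathbf z)\chi$. The bias is exactly $T_1\varphi/T_1\chi$. Taylor's formula at $\mathbf z$ reads

$$\varphi(\mathbf z+\mathbf w)=\nabla f(\mathbf z)^T\mathbf w+\tfrac12\mathbf w^T\nabla^2f(\mathbf z)\,\mathbf w+|\mathbf w|^2\rho(\mathbf w),$$

where $\rho(\mathbf w)\to\rho(0)=0$ as $\mathbf w\to0$. Since $\varphi$ is bounded, $\rho$ is bounded on all of $\mathbb R^3$.

Insert this in (6) with $\mathbf w=H\tilde{\mathbf u}$. The moments of $K$ and the bound $|\tilde{\mathbf u}-\mathbf u|<\eta$ give

$$\int K(\mathbf u)\,\tilde{\mathbf u}\,d\mathbf u=O(\eta),\qquad \int K(\mathbf u)\,\tilde{\mathbf u}\tilde{\mathbf u}^T\,d\mathbf u=\mathrm{Id}+O(\eta).$$

The remainder contributes at most $h^2\int K(\mathbf u)(|\mathbf u|+1)^2|\rho(H\tilde{\mathbf u})|\,d\mathbf u$, which is $o(h^2)$ by dominated convergence. Therefore

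$$T_1\varphi=\tfrac12\operatorname{tr}\big(H^2\nabla^2f(\mathbf z)\big)+o(h^2)+O(\eta).$$

The first term is $\mathrm{AB}(\mathbf z)$. Dividing by $T_1\chi\to1$ proves (i).

At $H^*$, both $h^4$ and $1/(n|H|)$ have order $n^{-4/7}$, while $\eta$ has order $n^{-5/14}=o(n^{-2/7})$. So (i) implies (iii).

### 3.3. Global Bandwidths

The triangle inequality in (4) gives $\mathrm{AIMSE}\le U$. Write $H=H^*\operatorname{diag}(q_1,q_2,q_3)$. By (5), $\Delta R(K)/(n|H^*|)=12\lambda^2$, and so

$$U(H)=\lambda^2\left[(q_1^2+q_2^2+q_3^2)^2+\frac{12}{q_1q_2q_3}\right]. \tag{8}$$

The bracket is a sum of 21 positive numbers: the nine products $q_i^2q_k^2$ and twelve copies of $1/(q_1q_2q_3)$. Their product is 1. By AM–GM their sum is at least 21, with equality exactly when all of them equal 1, that is, when $H=H^*$. This proves (ii).

### 3.4. Optimality of the Rate

Let $\kappa$ be the distance in $L^2(\mu)$ from $0$ to the convex hull of $a/\|a\|$, $b/\|b\|$ and $c/\|c\|$. Applying AM–GM to the same 21 numbers, with the first nine multiplied by $\kappa^2$, gives

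$$\mathrm{AIMSE}(H)\ge\lambda^2\left[\kappa^2(q_1^2+q_2^2+q_3^2)^2+\frac{12}{q_1q_2q_3}\right]\ge21\,\kappa^{6/7}\lambda^2 . \tag{9}$$

It remains to show that $\kappa>0$ under (N). Suppose $\kappa=0$. The hull is compact, so $p_1a+p_2b+p_3c=0$ for some $p_i\ge0$ that are not all zero. By (2), for almost every $(\epsilon,\mathbf t)$,

$$\big(p_1+p_2r_x^2+p_3r_y^2\big)\,g''(\epsilon)=\big(p_2r_{xx}+p_3r_{yy}\big)\,g'(\epsilon). \tag{10}$$

But $g''=\gamma g'$ cannot hold almost everywhere for a constant $\gamma$. If $g$ is $C^2$, it would give $g'(\epsilon)=g'(0)e^{\gamma\epsilon}$, making the PDF $g$ monotone on $\mathbb R$. If $g$ is even, it would make $g''$ both even and odd, so that $a=0$.

Hence (10) forces $p_1+p_2r_x^2+p_3r_y^2=0$ almost everywhere, and so $p_1=0$. If $p_2>0$, then $r_x$ vanishes on the open set in (N), giving $b=0$. Likewise $p_3>0$ gives $c=0$. Both contradict (M). This proves (iv). ∎

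## 4. Kernels and Noise Models

### 4.1. Mean-Shift Kernels

The algorithm of [12] uses kernels $K(\mathbf u)=\psi(|\mathbf u|)$ with $\psi$ non-increasing and $\psi(0)$ finite. We check (K) for all such kernels, which include the Gaussian, Epanechnikov and spherical uniform kernels.

The function $\psi$ is bounded, and $\int_0^\infty\psi(\tau)\tau^2\,d\tau<\infty$. Thus $K\le\psi(0)$ and $\int K(v,\mathbf s)\,dv\le2\int_0^\infty\psi<\infty$. Set $\psi(\tau)=\psi(0)$ for $\tau<0$. Then $\omega_\eta(\mathbf u)\le\psi(|\mathbf u|-\eta)-\psi(|\mathbf u|+\eta)$, and polar coordinates give

$$\int\omega_\eta\le4\pi\int_{\mathbb R}\psi(\tau)\big[(\tau+\eta)_+^2-(\tau-\eta)_+^2\big]\,d\tau\le16\pi\eta\int_{-1}^\infty\psi(\tau)(\tau+1)\,d\tau .$$

The last integral is finite, so (K) holds. It also holds, directly from the definition, for every compactly supported Lipschitz kernel.

Moment conditions alone cannot suffice for (i). Along a sequence of grids, $\hat f(\mathbf z)$ uses the values of $K$ only on countably many lines, and these values can be changed without affecting any moment. Parts (ii) and (iv) use only that $R(K)$ is finite and positive.

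### 4.2. Non-Stationary Noise

Parts (i)–(iii) allow non-stationary noise, but (iv) can fail for it. Take $\Omega=[1,2]^2$ and

$$f=\frac{\sigma}{\pi(I^2+\sigma^2)},\qquad \sigma=x+y .$$

This PDF satisfies (M) and is harmonic in $(I,\sigma)$, so $b=c=-a$. The choice $h_x=h_y=h_I/\sqrt2=n^{-1/8}$ makes $\mathrm{AB}$ vanish and gives an AIMSE of order $n^{-5/8}=o(n^{-4/7})$. The assumption of identically distributed noise in [12] therefore cannot simply be dropped from the claim of optimality.

## 5. Discussions and Conclusions

We have proved the bandwidth theorem of [12], with its constants, from Equations (6) and (8). The argument saves three steps of the standard method. (1) One quadrature estimate serves for the denominator and both moments, and it uses no smoothness of $f$. Edges, the image border and the tails of the kernel consequently need no separate estimates. (2) After centering, only the limit of the denominator is needed, so no ratio is expanded. (3) One use of AM–GM replaces the stationarity equations and the check for a global minimum, and it also yields the lower bound (9).

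The scope of the result is that of [12]. The AIMSE integrates the pointwise leading terms. It is not the exact integrated error, which can be larger because of shrinking neighborhoods of edges and of the border. Optimality refers to the choice of diagonal bandwidths for this estimator. The norms in (5) are the true ones, and the effect of estimating them from regression residuals is a separate question.
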